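\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\def\R{{\mathbb{R}}}
\def\d{{\mathrm{d}}}
\def\Ric{{\mathrm{Ric}}}
\def\II{{\mathrm{II}}}
\DeclareMathOperator{\dv}{div}

\begin{document}

\title{\bf The Exact Range of High Order Inequalities\\
for Differential Entropy on Convex Domains and\\
Closed Manifolds with Nonnegative Ricci Curvature}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Let $H(t)$ be the differential entropy along the heat flow. Cheng-Geng conjectured that $(-1)^{m+1}H^{(m)}(t)\ge0$ for all $m$, and Guo-Yuan-Gao proved the case $m=3$ on $\R^n$ for $n\le4$. We determine all the pairs $(m,n)$ for which this inequality holds on every smooth bounded convex domain of $\R^n$ with the Neumann condition. They are the pairs with $m\le2$, those with $m=3$ and $n\le9$, and $(4,1)$. The answer is the same for closed $n$-manifolds with nonnegative Ricci curvature. In particular, the critical dimension for the third derivative in these two classes is exactly nine: the inequality fails on the ten-dimensional ball. The fourth order inequality fails on every smooth bounded domain of dimension at least two. Our third order proof also covers $\R^n$ for $n\le9$. For $n\ge10$, we show that the third order inequality on $\R^n$ cannot be proved by the sum of squares procedure, even after adding all constraints given by locally Lipschitz functions of the gradient and Hessian of the log-density.
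\end{abstract}

\section{Introduction}

Costa~\cite{Costa} strengthened Shannon's entropy power inequality by proving that the entropy power is concave along the heat flow. His theorem fixes the signs of the first two derivatives of the entropy, and it is natural to ask about the later ones.

Let $X$ be a random vector in $\R^n$, let $Z_t\sim N_n(0,tI)$ be independent of $X$, and let $f=f_t$ be the density of $X+Z_t$. Then $\partial_tf=\frac12\Delta f$. The {\em differential entropy} and the {\em Fisher information} are
\begin{equation}\label{eq-HI}
H(t)=-\int f\log f,\qquad I(t)=\int\frac{|\nabla f|^2}{f}=2H'(t).
\end{equation}
If $H$ is infinite, its derivatives are understood through $I$. Following a question of McKean~\cite{McKean}, Cheng-Geng~\cite{CG} conjectured that
\begin{equation}\label{eq-D}
D(m,n):\quad(-1)^{m+1}H^{(m)}(t)\ge0\quad\hbox{for all }t>0.
\end{equation}
Costa's theorem gives $D(1,n)$ and $D(2,n)$. The cases $D(3,1)$ and $D(4,1)$ are in~\cite{CG}. Guo-Yuan-Gao~\cite{GYG,GYG2} obtained $D(3,n)$ for $n=2,3,4$ by computing sums of squares (SOS) with semidefinite programming, and asked for further constraints to strengthen their procedure. For log-concave $X$, the inequality is known in all dimensions for $m\le3$ by Toscani~\cite{Toscani} and for $m\le5$ by Wang~\cite{Wang}. In the other direction, Gu-Sellke~\cite{GS} disproved $D(5,1)$, and Zou-Fan-Gao-Wang~\cite{ZFGW} showed that $I$ need not be log-convex when $n\ge2$.

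The first two inequalities are not special to $\R^n$. By the calculus of Bakry-\'Emery~\cite{BE}, which also underlies Villani's proof of Costa's theorem~\cite{Villani}, they hold on convex domains and under nonnegative Ricci curvature. In this paper, we decide \eqref{eq-D} in these two settings for every order and every dimension.

Throughout, a {\em compact manifold} is a smooth compact connected Riemannian manifold $M$, possibly with boundary. Smooth bounded domains are included through their closures. We say that $D(m,M)$ holds if \eqref{eq-D} holds for every solution of $\partial_tf=\frac12\Delta f$ on $M$ with the Neumann condition which starts from a continuous positive probability density. Arbitrary initial laws are then covered too, by restarting the flow at a positive time.

\begin{theorem}\label{th-main}
For $m,n\ge1$, the following statements are equivalent.
\begin{enumerate}
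\item[(i)] $D(m,M)$ holds for every smooth bounded convex domain $M\subset\R^n$.
\item[(ii)] $D(m,M)$ holds for every closed $n$-manifold $M$ with $\Ric\ge0$.
\item[(iii)] $m\le2$, or $m=3$ and $n\le9$, or $(m,n)=(4,1)$.
\end{enumerate}
\end{theorem}

\begin{table}[ht]
\centering
\begin{tabular}{lcccc}
\hline
 & $m=1,2$ & $m=3$ & $m=4$ & $m\ge5$\\
\hline
$n=1$ & True & True & True & False\\
$2\le n\le9$ & True & True & False & False\\
$n\ge10$ & True & False & False & False\\
\hline
\end{tabular}
\caption{Validity of \eqref{eq-D} in either class of Theorem \ref{th-main}}
\label{tab1}
\end{table}

The first column of Table \ref{tab1} is classical, and the first row is deduced from~\cite{CG,GS}. The main work is in the column $m=3$, for which we prove a more precise statement.

\begin{theorem}\label{th-3}
{\rm(a)} Let $n\le9$. Let $M$ be $\R^n$, or a compact $n$-manifold with $\Ric\ge0$ whose boundary is convex or empty. Then every heat flow of probability densities on $M$, with the Neumann condition if $\partial M\neq\emptyset$, satisfies
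$$H'''(t)\ge\frac{H'(t)^3}{2000}\ge0,\qquad t>0.$$
{\rm(b)} $D(3,M)$ is false when $M$ is a ball in $\R^{10}$.
\end{theorem}

Part (a) contains the theorem of~\cite{GYG}. Part (b) does not disprove $D(3,10)$ on the whole space. It does show that nine is the exact limit of a class of proofs on $\R^n$ which includes both ours and that of~\cite{GYG}; see Theorem \ref{th-limit}.

The proofs have three ingredients. First, we express $H'''$ through $\Delta f/f$ and $|\nabla\log f|^2$, and use constraints which depend in a piecewise polynomial way on the ratio of these two functions. This reduces Theorem \ref{th-3}(a) to five inequalities of degree at most four in one variable. Second, for radial densities we write the integrand as a square plus a potential, and construct a density for which the potential dominates. Third, $H^{(4)}$ has a boundary term which its interior terms cannot control.

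Searching systematically over integrations by parts is an idea of J\"ungel-Matthes~\cite{JM}, and it was developed for the present problem in~\cite{CG,ZAG,GYG}. Abu-Ajamieh and Huo~\cite{AH} used a rational vector field in place of a polynomial one to prove $II''\ge0.926764\,(I')^2$ on $\R^2$. We use Bochner's formula with the gradient direction split off, a standard device in gradient estimates; see Bakry-Qian~\cite{BQ}.

Section 2 gives the derivative formulas and the constraints. Section 3 treats the third derivative. Section 4 treats the higher derivatives and completes the proof of Theorem \ref{th-main}. Section 5 is a short discussion. An approximation argument and the numerical data are in the appendices. Decimals are exact unless they are followed by dots or said to be rounded.

\section{Derivative formulas and constraints}

\subsection{Preliminaries}

For a smooth positive function $f$ and a vector field $W$, denote
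$$u=\log f,\quad g=\nabla u,\quad s=|g|^2,\quad \Lambda=\frac{\Delta f}{f}=\Delta u+s,\quad \delta W=\frac{\dv(fW)}{f}.$$
Then $\delta g=\Lambda$, and Bochner's formula reads
\begin{equation}\label{eq-boch}
\delta(\tfrac12\nabla s)=|\nabla^2u|^2+\Ric(g,g)+g\cdot\nabla(\Lambda-\tfrac12s).
\end{equation}
Let $\nu$ be the outer unit normal of $\partial M$ and $\II(v,v)=\nabla_v\nu\cdot v$. Convexity of the boundary means $\II\ge0$. For $t>0$, a Neumann heat flow is smooth and positive, and $\partial_\nu\Delta^kf=0$ for all $k\ge0$. Hence on $\partial M$,
\begin{equation}\label{eq-bc}
g\cdot\nu=0,\qquad\partial_\nu\Lambda=0,\qquad\partial_\nu s=-2\,\II(g,g).
\end{equation}
The last identity comes from differentiating the first one along $g$.

On $\R^n$, each $\partial^\alpha f/f$ is the conditional expectation, given $X+Z_t$, of a polynomial in $Z_t$ and $1/t$. By Jensen's inequality, every polynomial in the derivatives of $u$ of positive order is integrable against $f$, locally uniformly in $t>0$. Together with Fubini's theorem and a cutoff, this justifies the differentiations and integrations by parts below.

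Multiplying $f$ by a positive constant does not affect the signs in \eqref{eq-D}, so we do not normalize counterexamples.

\begin{lemma}\label{lm-der}
On $\R^n$ and on every compact manifold,
\begin{align}
2H''&=-\int f\big(|\nabla^2u|^2+\Ric(g,g)\big)-\int_{\partial M}f\,\II(g,g),\label{eq-H2}\\
8H'''&=\int fE,\qquad E:=4|\nabla\Lambda|^2-\nabla\Lambda\cdot\nabla s+\Lambda\,g\cdot\nabla(2\Lambda-s).\label{eq-H3}
\end{align}
\end{lemma}
\begin{proof}
We have $\partial_tf=\frac12f\Lambda$ and $\partial_ts=g\cdot\nabla\Lambda$. Since $I=\int fs$,
$$I'=\int f\,g\cdot\nabla(\Lambda-\tfrac12s)=\frac12\int s\,\Delta f-\int\frac{(\Delta f)^2}{f}.$$
The first expression gives \eqref{eq-H2} by \eqref{eq-boch} and \eqref{eq-bc}. Differentiating the second one gives
$$4I''=\int(s-4\Lambda)\Delta^2f+2\int f\Lambda\,g\cdot\nabla\Lambda+2\int f\Lambda^3.$$
Since $\partial_\nu\Delta f=0$, the first integral is $\int f(\nabla\Lambda+\Lambda g)\cdot\nabla(4\Lambda-s)$. Also $\int f\,\delta(\Lambda^2g)=0$, that is, $\int f\Lambda^3=-2\int f\Lambda\,g\cdot\nabla\Lambda$. This proves \eqref{eq-H3}.
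\end{proof}

The next lemma moves counterexamples between orders and between spaces. It is proved in Appendix A.

\begin{lemma}\label{lm-transfer}
{\rm(a)} On a compact manifold, $D(m+1,M)$ implies $D(m,M)$.

{\rm(b)} Suppose that $D(m,M)$ fails for a ball in $\R^k$. Then for each $n\ge k$, it fails for some smooth bounded convex domain in $\R^n$, and for some closed $n$-manifold with nonnegative sectional curvature.
\end{lemma}

\subsection{Piecewise polynomial constraints}

Let $\varphi$ and $\psi\ge0$ be continuous functions on $\R$ with finitely many pieces. We require each piece of $\varphi$ to be a polynomial of degree at most two, and each piece of $\psi$ to be affine. With $\lambda=\Lambda/s$, set
\begin{equation}\label{eq-W}
W=s^2\varphi(\lambda)\,g+\tfrac12\,s\,\psi(\lambda)\nabla s.
\end{equation}
The functions $s^2\varphi(\Lambda/s)$ and $s\psi(\Lambda/s)$ extend continuously to the half-plane $s\ge0$, and they are polynomials on each of finitely many sectors. So $W$ is a locally Lipschitz function of $(g,\nabla^2u)$ with polynomial growth, and it vanishes where $g=0$. Our constraint is $\delta W$. On each piece, define
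\begin{equation}\label{eq-ABC}
\begin{aligned}
R&=2\lambda+\varphi'+\psi,\\
A&=\tfrac{25}{8}\psi-2\lambda\psi'-\tfrac1{16}(2-\psi')^2,\\
B&=4\varphi-2\lambda(1+\varphi')+\tfrac18(2-\psi')R-\tfrac14(3+\lambda)\psi,\\
C&=\lambda\varphi-\tfrac1{16}R^2+\tfrac18(1-\lambda)^2\psi.
\end{aligned}
\end{equation}

\begin{lemma}\label{lm-cons}
Let $n\le9$ and $\Ric\ge0$. Suppose that $A>0$ and $C-B^2/(4A)\ge c$ on each closed piece. Then $E+\delta W\ge cs^3$ almost everywhere, for every smooth positive $f$.
\end{lemma}
\begin{proof}
Two locally Lipschitz fields have the same divergence almost everywhere on the set where they agree. Thus $\delta W=0$ almost everywhere on $\{s=0\}$, where $E=4|\nabla\Lambda|^2\ge0$. For the same reason, on $\{s>0\}$ we may compute with one piece at a time. Write
$$e=s^{-1/2}g,\quad\nabla s=2s^{3/2}\mathbf x,\quad\nabla\Lambda=s^{3/2}\mathbf y,\quad x=\mathbf x\cdot e,\quad y=\mathbf y\cdot e,\quad \mathbf v=\mathbf x-xe,$$
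and $\Gamma=(|\nabla^2u|^2+\Ric(g,g))/s^2$. By the chain rule and \eqref{eq-boch},
\begin{align*}
s^{-3}E&=4|\mathbf y|^2-2\mathbf x\cdot\mathbf y+2\lambda(y-x),\\
s^{-3}\delta(s^2\varphi g)&=\varphi'y+2(2\varphi-\lambda\varphi')x+\lambda\varphi,\\
s^{-3}\delta(\tfrac12s\psi\nabla s)&=\psi'\,\mathbf x\cdot\mathbf y+2(\psi-\lambda\psi')|\mathbf x|^2+\psi(\Gamma+y-x).
\end{align*}
The symmetric matrix $\nabla^2u/s$ maps $e$ to $\mathbf x$ and has trace $\lambda-1$. Its block on $e^\perp$ therefore has trace $\lambda-1-x$, and this block has size at most $8$. Hence
$$\Gamma\ge x^2+2|\mathbf v|^2+\tfrac18(\lambda-1-x)^2.$$
The terms containing $\mathbf y$ add up to
$$4|\mathbf y|^2+\mathbf y\cdot\big(Re-(2-\psi')\mathbf x\big)\ge-\tfrac1{16}\big|Re-(2-\psi')\mathbf x\big|^2.$$
Collecting terms and using $\psi\ge0$, we obtain
\[
s^{-3}(E+\delta W)\ge Ax^2+Bx+C+(A+\tfrac78\psi)|\mathbf v|^2\ge c.\qedhere
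\]
\end{proof}

\section{Third derivative of $H$}

\subsection{Proof of the inequality for $n\le9$}

We choose $\varphi$ and $\psi$ as in Table \ref{tab2}, where $\tau$ is a local variable on each piece. Both functions are continuous. At $\lambda=0.2,\,0.4,\,0.6,\,1$, the values of $\psi$ are $1.25,\,0.65,\,0.35,\,0.25$, and those of $\varphi$ are $0.432,\,0.344,\,0.356,\,0.52$. Clearly $\psi>0$.

\begin{table}[ht]
\centering
\begin{tabular}{cllll}
\hline
Piece & Range & $\tau$ & $\psi$ & $\varphi$\\
\hline
1 & $\lambda\le0.2$ & $\lambda$ & $1.85-3\tau$ & $0.56-0.7\tau+0.3\tau^2$\\
2 & $0.2\le\lambda\le0.4$ & $\lambda-0.3$ & $0.95-3\tau$ & $0.382-0.44\tau+0.6\tau^2$\\
3 & $0.4\le\lambda\le0.6$ & $\lambda-0.5$ & $0.5-1.5\tau$ & $0.342+0.06\tau+0.8\tau^2$\\
4 & $0.6\le\lambda\le1$ & $\lambda-0.8$ & $0.3-0.25\tau$ & $0.429+0.41\tau+0.225\tau^2$\\
5 & $\lambda\ge1$ & $\lambda-1$ & $0.25$ & $0.52+0.44\tau$\\
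\hline
\end{tabular}
\caption{The functions in the constraint \eqref{eq-W}}
\label{tab2}
\end{table}

\begin{lemma}\label{lm-cert}
On each piece of Table \ref{tab2}, $A>0$ and $C-B^2/(4A)\ge1/2000$.
\end{lemma}

The verification is in Appendix B.

\begin{proof}[Proof of Theorem \ref{th-3}(a)]
Lemmas \ref{lm-cons} and \ref{lm-cert} give
\begin{equation}\label{eq-point}
fE+\dv(fW)\ge\frac{fs^3}{2000}\quad\hbox{almost everywhere}.
\end{equation}
If $M$ is compact, then \eqref{eq-bc} gives $W\cdot\nu=-s\psi(\lambda)\II(g,g)\le0$ on $\partial M$, so $\int\dv(fW)\le0$. If $M=\R^n$, multiply \eqref{eq-point} by $\chi(\cdot/L)$, where $\chi\ge0$ is smooth, compactly supported, and equal to $1$ near $0$. As $f|W|$ is integrable, the divergence term contributes $O(1/L)$, and we let $L\to\infty$. In both cases, \eqref{eq-H3} and Jensen's inequality give
\[
8H'''\ge\frac1{2000}\int fs^3\ge\frac{I^3}{2000}=\frac{8(H')^3}{2000}.\qedhere
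\]
\end{proof}

\subsection{A counterexample in the ten-dimensional ball}

Let $f$ be a radial function on a ball in $\R^{10}$. Fix a radius $r_0$, let $\xi=\log(r/r_0)$, and use a dot for $\d/\d\xi$. Set
$$p=-\dot u,\qquad\omega=\frac{f(r)\,r^4}{f(r_0)\,r_0^4},\qquad\hbox{so that}\quad\dot\omega=(4-p)\omega.$$
Then $\int fE$ is a positive multiple of $\int\omega\,r^6E\,\d\xi$. The Neumann condition says that $p=0$ at the boundary.

\begin{lemma}\label{lm-rad}
Let $\ell=p^2-8p-\dot p$ and
$$S=\ddot p-2(p-3)\dot p+\frac{p^3}{3}-\frac{p^2}{4}-16p,\qquad V=p^4\Big(\frac{p^2}{45}-\frac{33p}{40}+\frac{87}{16}\Big).$$
Then
\begin{equation}\label{eq-rad}
\frac14\,\omega\,r^6E=\omega(S^2+V)+\frac{\d}{\d\xi}\Big[\omega\Big(\frac{p^3\ell}{6}-\frac{p^5}{30}+\frac{3p^4}{8}\Big)\Big].
\end{equation}
\end{lemma}
\begin{proof}
We have $r^2\Lambda=\ell$, $r^3\partial_rs=2p(\dot p-p)$, and $r^3\partial_r\Lambda=Y:=\dot\ell-2\ell$. Substituting in \eqref{eq-H3},
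$$\tfrac14r^6E=Y^2-\tfrac12p^2(p-9)Y+\tfrac12p^2\ell(\dot p-p).$$
Since $S=-Y+p^3/3-9p^2/4$, it follows that
$$\tfrac14r^6E-S^2=\tfrac16p^3Y+\tfrac12p^2\ell(\dot p-p)-p^4(\tfrac p3-\tfrac94)^2.$$
Subtract $\omega^{-1}\frac{\d}{\d\xi}(\omega p^3\ell/6)$. The first two terms on the right become $p^3(p-9)\ell/6$. Subtracting the rest of the derivative in \eqref{eq-rad} removes $\dot p$ and leaves
\[
p^4\Big[\frac{(p-8)(p-9)}6+(p-4)\Big(\frac38-\frac p{30}\Big)-\Big(\frac p3-\frac94\Big)^2\Big]=V.\qedhere
\]
\end{proof}

The potential $V$ is negative for $9\le p\le28$. We let $p$ rise into this interval and then return to $0$, while keeping $S$ small.

\begin{lemma}\label{lm-test}
There are a ball $\Omega\subset\R^{10}$ and a positive radial function $f\in W^{3,2}(\Omega)\cap C(\overline\Omega)$ with $\partial_\nu f=0$ and $\int_\Omega fE<0$.
\end{lemma}
\begin{proof}
{\bf Step 1. The function.} Let $r_0=(3/5)^{5/8}$ and
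$$f=(1-r^{8/5})^8\quad\hbox{for }r\le r_0.$$
With $\zeta=r^{8/5}/(1-r^{8/5})\in[0,\frac32]$, we have $p=\frac{64}5\zeta$ and $\dot p=\frac85p+\frac18p^2$. At $\xi=0$ this gives $p=19.2$ and $\dot p=76.8$.

For $\xi\ge0$, continue $f$ by setting $p=q+3$, where
\begin{gather*}
\dot\sigma=\tfrac12\sigma q,\qquad\dot q=\tfrac14\sigma y'(\sigma),\qquad\sigma(0)=1,\qquad q(0)=16.2,\\
y(\sigma)=360.06\,\sigma-17.62\,\sigma^3-80.
\end{gather*}
Since $y'(1)=307.2$, both $p$ and $\dot p$ are continuous at $\xi=0$. Since $y(1)=16.2^2$, the system gives
\begin{equation}\label{eq-outer}
q^2=y(\sigma),\qquad\ddot q=2q\dot q-\tfrac38q^3-30q,\qquad\omega=e^\xi\sigma^{-2}.
\end{equation}
On $1\le\sigma\le4$ we have $232.56=y(4)\le y(\sigma)<547$. So $\sigma$ increases to $4$, which it reaches at some $\xi_1\le\frac2{15}\log4<0.185$, and $15<q(\xi_1)<15.25$.

While $\sigma\ge4$, we have $\dot q<-485$. By \eqref{eq-outer}, $\sigma$ cannot return to $4$ while $|q|<q(\xi_1)$. Hence $q$ decreases to $-3$, which it reaches at some $\xi_2<\xi_1+0.04$, and $\sigma\ge4$ on $[\xi_1,\xi_2]$.

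Let $\Omega$ have radius $r_0e^{\xi_2}$. Then $\partial_\nu f=0$. Away from the origin, $f$ is $C^2$ and piecewise smooth. Near the origin, its third derivatives are $O(r^{-7/5})$. Thus $f\in W^{3,2}(\Omega)$. The bracket in \eqref{eq-rad} is continuous and vanishes at $\xi=-\infty$ and at $\xi=\xi_2$. So it suffices to show that
\begin{equation}\label{eq-goal}
\int_{-\infty}^{\xi_2}\omega(S^2+V)\,\d\xi<0.
\end{equation}

{\bf Step 2. The range $\xi\le0$.} Here $S=-3.84p-2.1p^2+\frac{11}{96}p^3$. Thus $S^2+V=163.84\sum_{j=2}^6c_j\zeta^j$, with
$$(c_2,\ldots,c_6)=(14.7456,\ 206.4384,\ 1469.2352,\ -2739.4048,\ 948.96128).$$
Let $N_j=\frac85\int_{-\infty}^0\omega\zeta^j\d\xi$. Since $\dot\zeta=\frac85\zeta(1+\zeta)$, integrating the derivative of $\omega\zeta^j$ gives
$$(j+\tfrac52)N_j=(\tfrac32)^j+(8-j)N_{j+1}.$$
Starting at $j=8$, this determines the rational numbers $N_8,\ldots,N_2$. Rounded to six places,
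$$(N_2,\ldots,N_6)\approx(3.561619,\ 2.296215,\ 1.850836,\ 1.741984,\ 1.823709).$$
Therefore
\begin{equation}\label{eq-part1}
\int_{-\infty}^0\omega(S^2+V)\,\d\xi=102.4\sum_{j=2}^6c_jN_j=20939.7\ldots<20940.
\end{equation}

{\bf Step 3. The range $0\le\xi\le\xi_1$.} By \eqref{eq-outer}, for $0\le\xi\le\xi_2$ we have
\begin{align}
S&=-\tfrac1{24}q^3+\tfrac{11}4q^2-\tfrac{77}2q-\tfrac{165}4,\label{eq-Sq}\\
S^2+V=F(q)&:=\tfrac{23}{960}q^6-\tfrac{157}{240}q^5+\tfrac{41}6q^4-205.3125q^3\notag\\
&\qquad+1353.25q^2+3461.775q+1957.725.\notag
\end{align}
Let $G(y)=-F(\sqrt y)/\sqrt y$. Since $\d\xi=2\,\d\sigma/(\sigma q)$,
$$\int_0^{\xi_1}\omega(S^2+V)\,\d\xi=-\int_1^42e^\xi\sigma^{-3}G(y(\sigma))\,\d\sigma.$$
For $y\ge232$,
$$y^{9/2}G^{(4)}(y)=y^2\big(\tfrac{23}{1024}y-\tfrac{123}{32}\big)+\tfrac{15}{16}\big(1353.25\,y-7\cdot1957.725\big)>0.$$
So on this range $G$ lies above its cubic Taylor polynomial at $400$. With $\eta=y-400$, that polynomial is
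$$(24833.67\ldots)+(10.7702\ldots)\eta-(0.35148\ldots)\eta^2-(0.0003469\ldots)\eta^3.$$
In our range $|\eta|\le168$, and hence
$$G(y)\ge P(\eta):=24833+10.77\eta-0.352\eta^2-0.000347\eta^3>0.$$
By concavity, $y(\sigma)\le y(1)+307.2(\sigma-1)\le y(1)\sigma^2$. Thus $q\le16.2\,\sigma$, which gives $\xi\ge0.12(1-1/\sigma)$. Using $e^\xi\ge1+\xi$, we get
$$2e^\xi\sigma^{-3}\ge w(\sigma):=2.24\sigma^{-3}-0.24\sigma^{-4}.$$
It remains to integrate a Laurent polynomial, which is done in Appendix C. The result is
\begin{equation}\label{eq-part2}
\int_0^{\xi_1}\omega(S^2+V)\,\d\xi\le-\int_1^4w(\sigma)P(y(\sigma)-400)\,\d\sigma<-21181.
\end{equation}

{\bf Step 4. The range $\xi_1\le\xi\le\xi_2$.} Here $-3\le q\le15.25$. Evaluating \eqref{eq-Sq} at the endpoints and at the critical point $22-\sqrt{176}$ shows that $|S|\le200$. We have $V\le0$ for $9\le p\le28$. For $0\le p\le9$, convexity of the quadratic factor of $V$ gives $V\le\frac{87}{16}p^4(1-p/9)\le3000$. Finally, $\omega\le e^{0.225}/16<1.3/16$. So
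\begin{equation}\label{eq-part3}
\int_{\xi_1}^{\xi_2}\omega(S^2+V)\,\d\xi\le0.04\cdot43000\cdot\frac{1.3}{16}<140.
\end{equation}
The bounds \eqref{eq-part1}, \eqref{eq-part2}, and \eqref{eq-part3} add up to $-101$, which proves \eqref{eq-goal}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th-3}(b)]
By scaling, the radius does not matter. Let $f_t$ be the Neumann heat flow starting from the function $f$ of Lemma \ref{lm-test}. As $t\to0$, we have $f_t\to f$ uniformly. The function $f$ lies in the domain of the Neumann Laplacian, and $\Delta f$ lies in its form domain $W^{1,2}$. So $\Delta f_t\to\Delta f$ in $W^{1,2}$, and elliptic regularity gives $f_t\to f$ in $W^{3,2}$. The Gagliardo-Nirenberg inequality
$$\|\nabla^jv\|_{L^{6/j}}\le C\|v\|_{L^\infty}^{1-j/3}\|v\|_{W^{3,2}}^{j/3},\qquad j=1,2,3,$$
then shows that $\nabla^jf_t\to\nabla^jf$ in $L^{6/j}$.

Each term of $fE$ is a power of $f$ times a product of derivatives of $f$, each of order at most three, with total order six. By H\"older's inequality, $8H'''(t)\to\int fE<0$. Hence $H'''(t)<0$ for all small $t>0$.
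\end{proof}

\subsection{The limit of pointwise proofs on $\R^n$}

Call a vector field $W=W_0+W_1$ on $\R^n$ {\em admissible} if $W_0$ is a locally Lipschitz function of $(\nabla u,\nabla^2u)$, and the components of $W_1$ are polynomials in the derivatives of $u$ of positive order, with every monomial of total order five. Each third order constraint generated in~\cite{GYG} is of the form $f^6\delta W_1$. The integrand used there for $8H'''$ also differs from $fE$ by a term $f\delta W_1$. So an SOS proof of $D(3,n)$ by that procedure yields an admissible field with $E+\delta W\ge0$.

\begin{theorem}\label{th-limit}
There is an admissible field such that $E+\delta W\ge0$ almost everywhere for all smooth positive $f$ on $\R^n$ if and only if $n\le9$.
\end{theorem}
\begin{proof}
For $n\le9$, use \eqref{eq-point}. Suppose that such a field exists for some $n\ge10$. By restricting to functions of ten variables, we may take $n=10$. By averaging over $O(10)$, we may take $W_0$ and $W_1$ to be equivariant. In particular $W_0$ is odd in $g$, so it vanishes where $g=0$.

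Write $U=\nabla^2u$, $T=\nabla^3u$, and $h=\Delta u$. By Weyl's theorem on orthogonal invariants, $W_1$ is a combination of contractions. We absorb those involving only $g$ and $U$ into $W_0$. The others are
$$\nabla\Delta h,\ \ (\Delta h)g,\ \ T(U),\ \ U\nabla h,\ \ h\nabla h,\ \ s\nabla h,\ \ (g\cdot\nabla h)g,\ \ (\nabla^2h)g,\ \ T(g,g),$$
where $T(U)_i=\sum_{j,k}T_{ijk}U_{jk}$. If $K$ is antisymmetric, the field $f^{-1}\sum_j\partial_j(fK_{ij})$ is annihilated by $\delta$. Using $K=g\wedge\nabla h$ and $K=g\wedge Ug$, we remove the last two fields of the list without changing $\delta W$.

Let $b_1,\ldots,b_7$ be the coefficients of the remaining fields. The terms of $E+\delta W$ containing derivatives of $u$ of order at least four are
\begin{multline*}
b_1\Delta^2h+(b_1+b_2)g\cdot\nabla\Delta h+(b_2\Lambda+b_5h+b_6s)\Delta h\\
+(b_3+b_4)\langle U,\nabla^2h\rangle+b_7\nabla^2h(g,g).
\end{multline*}
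For bounded $(g,U)$, we have $|\delta W_0|\le C(1+|T|)$ almost everywhere. By continuity, $E+\delta W_1\ge-C(1+|T|)$ at every such point. The displayed expression is linear in the derivatives of order at least four, and these can be prescribed freely at a point. So it vanishes identically. This leaves $W_1=\beta(T(U)-U\nabla h)$. Taking $g=0$, $U=0$, and $T$ large and trace-free gives $\beta|T|^2\ge-C(1+|T|)$, so $\beta\ge0$.

Now let $f$ be smooth, positive, and radial on a closed ball of radius $\rho$, with $\partial_\nu f=0$. On the boundary, $g=0$ and $U=u_{rr}\,\nu\otimes\nu$. Hence
$$W\cdot\nu=\beta u_{rr}(u_{rrr}-\partial_rh)=-9\beta u_{rr}^2/\rho\le0.$$
Integrating $f(E+\delta W)\ge0$ gives $\int fE\ge0$. This is false for the radial function $f_t$ in the proof of Theorem \ref{th-3}(b), when $t$ is small.
\end{proof}

\section{Fourth and higher derivatives of $H$}

\subsection{Failure of the fourth order inequality}

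\begin{theorem}\label{th-4}
If $M$ is a compact manifold with boundary and $\II\not\equiv0$, then $D(4,M)$ is false. In particular, it is false for every smooth bounded domain in $\R^n$ with $n\ge2$.
\end{theorem}
\begin{proof}
Let $\mathcal E$ be the space of finite sums of Neumann eigenfunctions. It is dense in $C(M)$, and flows starting in $\mathcal E$ are smooth up to $t=0$. Differentiating $f\log f$ four times gives
$$-16H^{(4)}=\int\Big(u\,\Delta^4f+4\Lambda\Delta^3f+\frac{3(\Delta^2f)^2}{f}-6\Lambda^2\Delta^2f+2f\Lambda^4\Big).$$
By Green's formula, the first two terms contribute $\int(5\Lambda-s)\Delta^3f$. Applying Green's formula again and using \eqref{eq-bc}, we obtain
\begin{equation}\label{eq-H4}
-16H^{(4)}=Q(f):=Q_0(f)-2\int_{\partial M}\II(g,g)\,\Delta^2f,
\end{equation}
where
$$Q_0(f)=\int\Big(\Delta(5\Lambda-s)\,\Delta^2f+\frac{3(\Delta^2f)^2}{f}-6\Lambda^2\Delta^2f+2f\Lambda^4\Big).$$
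Fix a finite $a>\max(n,2)$, so that $W^{4,a}\subset C^3$. The integrand of $Q_0$ has degree at most two in the fourth derivatives of $f$, and contains no higher ones. Thus $Q_0$ is continuous on the positive functions in $W^{4,a}$.

Choose a smooth function $\phi$ with $\partial_\nu\phi=0$ and $\II(\nabla\phi,\nabla\phi)\not\equiv0$. Approximate $\Delta\phi$ uniformly by elements of $\mathcal E$ of mean zero, and solve the Neumann problem. By the $W^{2,a}$ estimate, this approximates $\phi$ in $C^1$ by elements of $\mathcal E$. After adding a constant, we get a positive $v\in\mathcal E$ with
$$\kappa:=\II(\nabla\log v,\nabla\log v)\not\equiv0.$$

Fix $L>0$. Extend $L\kappa$ continuously into thinner and thinner collars of $\partial M$, approximate uniformly from $\mathcal E$, and subtract the means. This gives $z_j\in\mathcal E$ of mean zero such that $z_j\to0$ in $L^a(M)$ and $z_j\to L\kappa$ uniformly on $\partial M$. Let $v_j=v+\Delta^{-2}z_j\in\mathcal E$. By elliptic regularity, $v_j\to v$ in $W^{4,a}$. So $v_j>0$ for large $j$, and \eqref{eq-H4} gives
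$$Q(v_j)\longrightarrow Q(v)-2L\int_{\partial M}\kappa^2.$$
For large $L$ the limit is negative. For large $j$, the flow starting from $v_j$ then has $H^{(4)}(t)>0$ for small $t>0$.

For a smooth bounded domain in $\R^n$ with $n\ge2$, the form $\II$ is positive definite at a boundary point farthest from the origin. This proves the last statement.
\end{proof}

\subsection{Proof of Theorem \ref{th-main}}

We use two known results on the real line.
\begin{itemize}
\item Cheng-Geng~\cite{CG} (see also~\cite[Appendix D]{GYG}): for a positive solution of the heat equation, $-\partial_t^3(f_x^2/f)$ equals $f^{-7}$ times a sum of squares of polynomials in $f$ and its $x$-derivatives, plus the $x$-derivative of a polynomial in $f^{\pm1}$ and these derivatives.
\item Gu-Sellke~\cite{GS}: there is a probability measure on $\R$ whose heat flow has $I^{(4)}(t_0)<0$ for some $t_0>0$.
\end{itemize}

Assume (iii). For $m=1,2,3$, statements (i) and (ii) follow from \eqref{eq-HI}, \eqref{eq-H2}, and Theorem \ref{th-3}(a), respectively. For $(m,n)=(4,1)$, $M$ is a circle or an interval. On a circle, we integrate the identity of Cheng-Geng. An interval reduces to a circle by reflection.

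For the converse, we first show that $D(5,M)$ fails on an interval. Let $f$ be the flow of Gu-Sellke. Let $f^L=\sum_\gamma f\circ\gamma$, where $\gamma$ runs over the group generated by the reflections at $\pm L$. This is a Neumann heat flow on $[-L,L]$, and we denote its Fisher information by $I_L$. The Cauchy-Schwarz inequality gives $I_L(t)\le I(t)$. Moreover,
$$\|f^L-f\|_{W^{1,1}(-L,L)}\le\|f\|_{W^{1,1}(\{|x|>L\})}\to0.$$
So Fatou's lemma gives $I_L(t)\to I(t)$ for each $t>0$. Some fourth finite difference of $I$ near $t_0$ is negative, and the same is then true of $I_L$ for large $L$. Thus $D(5,[-L,L])$ fails.

Together with Theorems \ref{th-3}(b) and \ref{th-4}, this shows that $D(m,M)$ fails for a ball in $\R^k$ when $(m,k)$ is $(3,10)$, $(4,2)$, or $(5,1)$. If $(m,n)$ does not satisfy (iii), then it is at least as large as one of these three pairs in both entries. By Lemma \ref{lm-transfer}, both (i) and (ii) fail.\qed

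\section{Conclusion and discussion}

We have found the exact range of \eqref{eq-D} for smooth bounded convex domains and for closed manifolds with $\Ric\ge0$. The third order inequality behaves like the second order one, in that it needs only a sign condition on the curvature, but it also needs $n\le9$. The fourth order inequality is destroyed by any curvature of the boundary.

Our counterexamples of orders three and four use a curved boundary or a curved metric. They do not decide $D(3,n)$ on $\R^n$ for $n\ge10$, nor $D(4,n)$ on $\R^n$ for $n\ge2$. They do restrict the possible proofs. A proof of $D(3,10)$ or $D(4,2)$ on Euclidean space must use more than a lower curvature bound. By Theorem \ref{th-limit}, a proof of $D(3,10)$ cannot consist of adding an admissible constraint to make the integrand nonnegative.

\section*{Appendix A. Proof of Lemma \ref{lm-transfer}}

(a) On a compact manifold, $f_t$ converges smoothly to a positive constant, so $H^{(m)}(t)\to0$ as $t\to\infty$. Hence
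$$(-1)^{m+1}H^{(m)}(t)=\int_t^\infty(-1)^{m+2}H^{(m+1)}(t')\,\d t'.$$

(b) Let $f$ be a flow on the unit ball $B^k$ which violates \eqref{eq-D}. After restarting it, we may assume that it is smooth and positive up to $t=0$. Some $m$th finite difference of its entropy has the wrong sign. So it suffices to find flows on spaces of the required kind whose entropies converge to a positive multiple of the entropy of $f$ for each $t>0$. By the maximum principle, all the flows below stay between $\min f_0$ and $\max f_0$.

{\em Domains.} Let $\Omega=B^k\times(0,1)^{n-k}$, and regard $f$ as a Neumann flow on $\Omega$. Choose smooth convex domains $\Omega_j$ increasing to $\Omega$. Let $f^j$ be the Neumann flow on $\Omega_j$ starting from $f_0$. Then
$$\int_0^\infty\!\!\int_{\Omega_j}|\nabla f^j|^2\le\int_\Omega f_0^2.$$
By interior estimates, a subsequence converges locally smoothly in $\Omega\times(0,\infty)$ to a function $\bar f$, and $1_{\Omega_j}\nabla f^j$ converges weakly in $L^2$ to $\nabla\bar f$. Test functions in $W^{1,2}(\Omega)$ restrict to test functions on $\Omega_j$. Passing to the limit in the weak formulation shows that $\bar f$ is the variational Neumann solution on $\Omega$ with initial value $f_0$. By uniqueness, $\bar f=f$. The entropies converge by dominated convergence.

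{\em Closed manifolds.} By taking a product with a flat torus, it suffices to treat $n=k$. If $k=1$, reflect $f$ to a circle. If $k\ge2$, the double of $B^k$ is the sphere with the Lipschitz metric
$$\d r^2+w_0(r)^2g_{S^{k-1}},\qquad w_0(r)=\min(r,2-r),\qquad0\le r\le2.$$
The even extension of $f$ is a weak solution of the heat equation for this metric.

Mollify the concave function $\min(r,2-r)$ on $\R$ with an even kernel supported in $[-\epsilon,\epsilon]$. The result $w_\epsilon$ is smooth and concave, has $|w_\epsilon'|\le1$, and equals $w_0$ for $|r-1|\ge\epsilon$. It defines a smooth metric on the sphere. The sectional curvatures of this metric lie between $-w_\epsilon''/w_\epsilon$ and $(1-w_\epsilon'^2)/w_\epsilon^2$, so they are nonnegative.

Let $f^\epsilon$ be the heat flow of this metric starting from $f_0$. In terms of the original metric, it solves $\rho_\epsilon\partial_tf^\epsilon=\frac12\dv(a_\epsilon\nabla f^\epsilon)$, where $\rho_\epsilon\to1$ and $a_\epsilon\to\mathrm{Id}$ uniformly. The difference $z=f^\epsilon-f$ satisfies
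$$\frac{\d}{\d t}\int\rho_\epsilon z^2+\int a_\epsilon\nabla z\cdot\nabla z=2\int(1-\rho_\epsilon)z\,\partial_tf+\int(\mathrm{Id}-a_\epsilon)\nabla f\cdot\nabla z.$$
By the inequalities of Young and Gronwall, $z\to0$ in $L^2$ for each $t$. So the entropies converge to twice the entropy of $f$ on $B^k$.\qed

\section*{Appendix B. Proof of Lemma \ref{lm-cert}}

Substitute Table \ref{tab2} in \eqref{eq-ABC}, and let $\Theta=4AC-B^2$. We must show that $A>0$ and $\Theta\ge A/500$. The coefficients of $A,B,C$ below are exact. Those of $\Theta$ are rounded to five places, and the stated bounds allow for this rounding. In each case $A>0$ is immediate.

\medskip\noindent{\bf Piece 1} ($\tau\le0.2$).
\begin{align*}
A&=4.21875-3.375\tau,\qquad B=1.57125-1.8625\tau+0.75\tau^2,\\
C&=0.14859375-0.22\tau+0.27125\tau^2-0.075\tau^3,\\
\Theta&\approx0.03869+0.13439\tau+1.72156\tau^2-2.13375\tau^3+0.45\tau^4.
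\end{align*}
Since $\tau^3\le0.2\tau^2$, we have $\Theta-A/500\ge0.029-0.142|\tau|+1.29\tau^2>0$.

\medskip\noindent{\bf Piece 2} ($|\tau|\le0.1$).
\begin{align*}
A&=3.20625-3.375\tau,\qquad B=1.102-1.2375\tau+0.75\tau^2,\\
C&=0.09578125-0.12775\tau+0.38125\tau^2+0.225\tau^3,\\
\Theta&\approx0.01399-0.20399\tau+3.42975\tau^2-0.405\tau^3-3.6\tau^4.
\end{align*}
Here $\Theta\ge0.0139-0.204|\tau|+3.35\tau^2\ge0.01$ and $A<4$.

\medskip\noindent{\bf Piece 3} ($|\tau|\le0.1$).
\begin{align*}
A&=2.296875-1.6875\tau,\qquad B=0.553-1.37375\tau+0.375\tau^2,\\
C&=0.034525-0.146875\tau+0.434375\tau^2+0.6125\tau^3,\\
\Theta&\approx0.01139-0.06309\tau+2.68029\tau^2+3.72563\tau^3-4.275\tau^4.
\end{align*}
Here $\Theta\ge0.0113-0.064|\tau|+2.26\tau^2\ge0.01$ and $A<3$.

\medskip\noindent{\bf Piece 4} ($|\tau|\le0.2$).
\begin{align*}
A&=1.02109375-0.28125\tau,\qquad B=-0.1753125-1.11875\tau+0.0625\tau^2,\\
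C&=0.01119375+0.1055\tau+0.3375\tau^2+0.19375\tau^3,\\
\Theta&\approx0.01499+0.02605\tau+0.03010\tau^2+0.55150\tau^3-0.22188\tau^4.
\end{align*}
Here $\Theta\ge0.0149-0.0053-0.0045-0.0004>0.004$ and $A<2$.

\medskip\noindent{\bf Piece 5} ($\tau\ge0$).
\begin{align*}
A&=0.53125,\qquad B=-0.3775-0.6825\tau,\\
C&=0.06774375+0.2875\tau+0.22125\tau^2,\\
\Theta&\approx0.00145+0.09565\tau+0.00435\tau^2.
\end{align*}
Here $\Theta\ge0.0014>A/500$.\qed

\section*{Appendix C. The integral in \eqref{eq-part2}}

The moments $\mu_j=\int_1^4w(\sigma)\sigma^j\d\sigma$ that we need are
\begin{gather*}
\mu_0=0.97125,\quad\mu_1=1.5675,\quad\mu_2=2.24\log4-0.18,\quad\mu_3=6.72-0.24\log4,\\
\mu_4=16.08,\quad\mu_5=45.24,\quad\mu_6=137.76,\quad\mu_7=443.004,\quad\mu_9=5078.76,
\end{gather*}
where $\log4=1.386294361\ldots$. Let $a=360.06$, $b=17.62$, and $Z_j=\int_1^4w(\sigma)(a\sigma-b\sigma^3)^j\d\sigma$. Then
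\begin{align*}
Z_1&=a\mu_1-b\mu_3=451.850011\ldots,\\
Z_2&=a^2\mu_2-2ab\mu_4+b^2\mu_6=217983.44\ldots,\\
Z_3&=a^3\mu_3-3a^2b\mu_5+3ab^2\mu_7-b^3\mu_9\in(108909320,\ 108909340).
\end{align*}
Since $\eta=a\sigma-b\sigma^3-480$, the moments $m_j=\int_1^4w\,\eta^j\d\sigma$ satisfy
\begin{align*}
m_1&=Z_1-480\mu_0>-14.36,\\
m_2&=Z_2-960Z_1+480^2\mu_0<7984,\\
m_3&=Z_3-1440Z_2+3\cdot480^2Z_1-480^3\mu_0<-80000.
\end{align*}
Therefore
\begin{align*}
\int_1^4w\,P(\eta)\,\d\sigma&=24833\mu_0+10.77m_1-0.352m_2-0.000347m_3\\
&>24119-154.7-2810.4+27.7>21181.
\end{align*}

\end{document}
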